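# Exact Consensus Criteria and Rates for Multi-Agent Systems with Monotone Polynomial Couplings under Undirected Time-Varying Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article studies first-order multi-agent systems that track a constant leader through a nonlinear coupling. The weights are symmetric, nonnegative and locally integrable, with no dwell time or upper bound. We replace strict dissipation by a pair of functions: a weak Lyapunov function with positive definite Hessian, and an auxiliary function that dissipates on every pair of distinct states where the first does not. Given such a pair, consensus holds if and only if the edges of infinite total weight form a connected graph. For polynomial couplings that are monotone in some inner product, consensus is equivalent to this connectivity together with a Kalman rank condition. Under the rank condition, the worst-case error after $k$ connectivity rounds is either exponentially small or of exact order $k^{-1/(p^*-2)}$, where $p^*$ is determined by the Taylor expansion of the coupling at the leader. These results strictly extend the first-order theorem of Zhang, Wang and Wang. Two examples admit no twice continuously differentiable function that dissipates strictly on every edge.

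**Index Terms**—Consensus verification, multi-agent systems, weak Lyapunov functions, persistent graph, convergence rate, sum-of-squares.

## I. Introduction

Consensus is a basic coordination task for multi-agent systems (MASs), and a central question is how little connectivity it requires. Uniform joint connectivity suffices for linear averaging [2], [3]. When the weights are symmetric, the exact condition for averaging is connectivity of the persistent graph, whose edges are those of infinite total weight [4], [5]. Martin and Girard [6] measured the rate in a time scale defined by the weight accumulated across cuts. These results use the fact that agents remain in their convex hull, which fails for general vector couplings.

For richer dynamics, Yang *et al.* [7] treated nonlinear agents with linear couplings and a dwell time, and Goebel and Sanfelice [8] treated switching subdifferential flows of convex functions. Lee *et al.* [9] obtained invariance principles without dwell time from a weak observability property of the switched system. Recently, Chen, Liu and Huang [10] handled unstable linear agents under joint connectivity with a dwell time.

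The closest work is that of Zhang, Wang and Wang [1]. Their Theorem 1 proves consensus tracking for polynomial couplings $h(z_j)-h(z_i)$ when finitely many graphs switch with a dwell time and are jointly connected. It assumes a polynomial Lyapunov function that dissipates strictly, which is sought by sum-of-squares (SOS) programming [11].

However, strict dissipation is restrictive. We show that the assumption of [1] forces $h$ to be strongly monotone in some inner product, so it excludes even $h(z)=z^3$. It also excludes couplings that damp some directions and only rotate the others. For linear systems, rotation and partial damping together give decay under a classical rank condition, and a strict quadratic Lyapunov function can then be recovered. This is the mechanism of hypocoercivity [12]; see [13] for single systems with nonlinear damping. For nonlinear couplings, a function that dissipates strictly on every edge need not exist.

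In this article, we remove strict dissipation for first-order agents with a constant leader and arbitrary symmetric, nonnegative, locally integrable weights. First, given a weak Lyapunov function and an auxiliary function as in Assumption 1, we prove that persistent connectivity is necessary and sufficient for consensus (Theorem 1). Such pairs can be sought by one semidefinite program. Then, for monotone polynomial couplings, we characterize consensus by connectivity and a rank test (Theorem 2). Finally, for the couplings that pass this test, we determine the worst-case order of convergence (Theorem 3). The second-order systems of [1] are not considered.

The use of an auxiliary function is Matrosov's idea [14], [15]. To make it work with unbounded weights, we track clusters of agents by a hysteresis rule, a device borrowed from adaptive control [16].

Section II gives the model and three lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes.

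*Notations*: $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. Gradients are columns, and $h'$ is the Jacobian of $h$. The symbols $\succ0$ and $\succeq0$ denote positive definiteness and semidefiniteness. $\mathrm{SOS}$ is the set of sums of squares of polynomials. Sums over $i<j$ run over $0\le i<j\le N$.

## II. Preliminaries

Consider a leader $z_0\equiv z_\gamma\in\mathbb R^n$ and $N\ge1$ followers governed by
$$
\dot z_i=\sum_{j=0}^N a_{ij}(t)\big(h(z_j)-h(z_i)\big),\qquad i=1,\dots,N, \tag{1}
$$
where $h:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz. A *topology* is a family of locally integrable functions $a_{ij}=a_{ji}:[0,\infty)\to[0,\infty)$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Write $x_i=z_i-z_\gamma$ and $x=(x_1,\dots,x_N)$.

**Definition 1.** System (1) achieves *consensus* if, for every $x(0)$, the solution exists on $[0,\infty)$ and $x(t)\to0$.

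For a partition $\pi$ of $\{0,\dots,N\}$, let $a_\pi(t)$ be the sum of $a_{ij}(t)$ over the pairs $i<j$ lying in different blocks.

**Definition 2** (cf. [5], [6]). The *persistent graph* has nodes $0,\dots,N$ and the edges $\{i,j\}$ with $\int_0^\infty a_{ij}=\infty$. For $\delta>0$, a bounded interval $I$ is a *$\delta$-round* if $\int_I a_\pi\ge\delta$ for every partition $\pi$ into two blocks. Let $\kappa_\delta(t)$ be the largest number of non-overlapping $\delta$-rounds in $[0,t]$.

The persistent graph is connected exactly when $\kappa_\delta(t)\to\infty$. In the setting of [1], whose proof uses a dwell time $\tau>0$, every jointly connected window is a $\delta$-round with $\delta$ equal to $\tau$ times the least positive weight.

The dissipation of a $C^1$ function $W$ on an edge with end states $\alpha,\beta$ is
$$
D_W(\alpha,\beta)=\langle\nabla W(\alpha)-\nabla W(\beta),\,h(\alpha)-h(\beta)\rangle. \tag{2}
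$$
It is unchanged if an affine function is added to $W$ or a constant is added to $h$. In the lemmas and in the proofs of the theorems, we therefore translate so that $z_\gamma=0$ and $h(0)=0$.

Define the *center* $\bar x_i^\pi$ to be $0$ if $i$ is in the leader's block of $\pi$. Otherwise it is the mean of the states in the block of $i$.

**Lemma 1.** Let $W$ be $C^1$ with $\nabla W(0)=0$, and fix $\pi$. Along (1),
$$
\frac{d}{dt}\sum_{i=1}^N W(\bar x_i^\pi)=-\sum_{i<j}a_{ij}\big\langle\nabla W(\bar x_i^\pi)-\nabla W(\bar x_j^\pi),\,h(x_i)-h(x_j)\big\rangle. \tag{3}
$$
In particular,
$$
\frac{d}{dt}\sum_{i=1}^N W(x_i)=-\sum_{i<j}a_{ij}D_W(x_i,x_j). \tag{4}
$$

*Proof:* Summing block by block, the left side of (3) equals $\sum_{i=1}^N\langle\nabla W(\bar x_i^\pi),\dot x_i\rangle$. Since $\nabla W(\bar x_0^\pi)=0$, this is $\sum_{i,j=0}^N a_{ij}\langle\nabla W(\bar x_i^\pi),h(x_j)-h(x_i)\rangle$. Symmetry gives (3). The partition into singletons gives (4). $\square$

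The next lemma is a standard consequence of the Lyapunov equation.

**Lemma 2.** Let $A+A^\top\succeq0$, and let $Z$ be a subspace containing no nonzero $A$-invariant subspace. Then there is a symmetric $Q$ with $\langle Qv,Av\rangle=|v|^2$ for all $v\in Z$.

*Proof:* Let $\Pi$ be the orthogonal projection onto $Z^\perp$. If $(A+\Pi)w=\lambda w$ with $0\ne w\in\mathbb C^n$, then $(\operatorname{Re}\lambda)|w|^2\ge|\Pi w|^2$. If $\operatorname{Re}\lambda\le0$, then $\Pi w=0$, and the real and imaginary parts of $w$ span an invariant subspace of $Z$. This is excluded, so $-(A+\Pi)$ is Hurwitz. Take the solution of $Q(A+\Pi)+(A+\Pi)^\top Q=2I$. $\square$

Our main tool says that a trajectory can be followed by clusters with a bounded number of regroupings and a bounded total weight between clusters. Neither bound depends on the size of the weights.

**Lemma 3.** Fix the following data:

- the number $N$, constants $\Lambda,\varepsilon>0$, and a function $\mu:(0,\infty)\to(0,\infty)$;
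- a closed ball $B$ of positive radius centered at $0$;
- a strictly convex $G\in C^1(B)$ with $G(0)=0$ and $\nabla G(0)=0$.

There is a constant $K$, depending only on these data, with the following property. Suppose that $|h|\le\Lambda$ on $B$, and that a continuous $\Gamma:B^2\to[0,\infty)$ satisfies
$$
D_G(\alpha,\beta)\le-\mu(s)+\frac{\Gamma(\alpha,\beta)}{\mu(s)}\quad\text{whenever }\alpha,\beta\in B,\ |\alpha-\beta|\ge s>0. \tag{5}
$$
For any topology, let $x$ solve (1) on $[t_0,\infty)$ with all $x_i(t)\in B$ and
$$
S:=\int_{t_0}^\infty\sum_{i<j}a_{ij}\Gamma(x_i,x_j)\,dt<\infty.
$$
Then:

(i) There is a piecewise constant partition $\pi(t)$, with at most $K(1+S)$ switches, such that
$$
\max_i|x_i(t)-\bar x_i^{\pi(t)}(t)|\le\varepsilon\ \text{ for all }t\ge t_0,\qquad \int_{t_0}^\infty a_{\pi(t)}(t)\,dt\le K(1+S). \tag{6}
$$

(ii) If $[t_0,t_1]$ contains more than $K(1+S)(1+1/\delta)$ non-overlapping $\delta$-rounds, then $\max_i|x_i(t)|\le\varepsilon$ for some $t\in[t_0,t_1]$.

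*Proof:* **Step 1: a score for partitions.** Put $F_\pi(x)=\sum_{i=1}^N G(\bar x_i^\pi)$. By strict convexity, the gap
$$
\Delta_\pi(x)=\sum_{i=1}^N G(x_i)-F_\pi(x)
$$
is nonnegative and vanishes only when $x_i=\bar x_i^\pi$ for all $i$. By compactness, for each $s>0$ there is $\omega(s)>0$ such that, for every $\pi$ and $x\in B^N$, the inequality $\Delta_\pi(x)\le\omega(s)$ implies $\max_i|x_i-\bar x_i^\pi|\le s$.

Let $L=N\max_B|\nabla G|$. When two blocks are merged, the new center lies on the segment between the old centers. Hence merging blocks whose centers are at distance $s$ changes $F_\pi$ by at most $Ls$.

Set $\varepsilon_1=\varepsilon$ and $b_1=\omega(\varepsilon)$. For $k=2,\dots,N+1$, successively put $s_k=b_{k-1}/(4L)$, choose $0<\varepsilon_k\le\min\{\varepsilon,s_k/2\}$ such that
$$
|\nabla G(\alpha)-\nabla G(\alpha')|\le\frac{\mu(s_k)}{8\Lambda}\quad\text{for }\alpha,\alpha'\in B,\ |\alpha-\alpha'|\le\varepsilon_k,
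$$
and put $b_k=\min\{b_{k-1}/4,\omega(\varepsilon_k)\}$. Let $\eta=b_{N+1}$ and $\mu_*=\min_k\mu(s_k)$.

A partition with $k$ blocks receives the score $\Phi_\pi=F_\pi+b_k$. Call $\pi$ *admissible* at $x$ if $\Phi_\pi(x)\ge\max_{\pi'}\Phi_{\pi'}(x)-\eta$.

**Step 2: admissible blocks are tight and separated.** Let $\pi$ be admissible with $k$ blocks. Comparison with the partition into singletons gives $\Delta_\pi\le b_k$. Thus $|x_i-\bar x_i^\pi|\le\varepsilon_k$ for all $i$.

If $k\ge2$ and $\pi'$ merges two blocks of $\pi$, then
$$
F_\pi-F_{\pi'}\ge b_{k-1}-b_k-\eta\ge b_{k-1}/2.
$$
So the centers of different blocks are at least $2s_k$ apart. Consequently $|x_i-x_j|\ge s_k$ whenever $i$ and $j$ lie in different blocks.

For such a pair, the inner product in (3), with $W=G$, differs from $D_G(x_i,x_j)$ by at most $2\cdot\frac{\mu(s_k)}{8\Lambda}\cdot2\Lambda=\mu(s_k)/2$. Pairs within one block contribute zero. By (5), as long as $\pi$ is admissible,
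$$
\frac{d}{dt}\Phi_\pi\ge\frac{\mu_*}{2}a_\pi-\frac1{\mu_*}\sum_{i<j}a_{ij}\Gamma(x_i,x_j). \tag{7}
$$
This also holds for $k=1$, since then $\Phi_\pi$ is constant and $a_\pi=0$.

**Step 3: hysteresis.** At time $t_0$, select a partition of maximal score. Keep it until its score first falls $\eta$ below the current maximum, then select a new maximizer, and repeat. The selected partition is always admissible, and its score jumps up by $\eta$ at each switch.

All scores lie in $[0,H]$, where $H=N\max_BG+b_1$. If $\nu$ switches have occurred by time $t$, then (7) gives
$$
\eta\nu+\frac{\mu_*}{2}\int_{t_0}^t a_{\pi(s)}(s)\,ds\le H+\frac S{\mu_*}.
$$
So there are finitely many switches, the construction covers $[t_0,\infty)$, and (i) follows.

For (ii), suppose $\max_i|x_i|>\varepsilon$ throughout $[t_0,t_1]$. By (6), $\pi(t)$ has at least two blocks on this interval. At most $K(1+S)$ of the rounds contain a switch in their interior. Each of the others contributes at least $\delta$ to the integral in (6), so there are at most $K(1+S)/\delta$ of them. $\square$

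## III. Main Results

We first give a Lyapunov criterion for locally Lipschitz couplings. We then obtain an exact criterion and exact rates for monotone polynomial couplings.

### A. Consensus Verification with Weak Lyapunov Functions

**Assumption 1.** There are $V,U\in C^2(\mathbb R^n)$, with $\nabla^2V\succ0$ everywhere, such that for all $\alpha\ne\beta$,
$$
D_V(\alpha,\beta)\ge0,\qquad D_V(\alpha,\beta)=0\ \Longrightarrow\ D_U(\alpha,\beta)>0. \tag{8}
$$

**Remark 1.** The function $U$ need not be positive or convex, and $D_U$ may change sign. Condition (8) involves only two states. It does not depend on $N$, the leader or the topology.

**Theorem 1.** Under Assumption 1, the following hold for every topology.

(a) Every solution of (1) exists on $[0,\infty)$ and converges. Nodes in the same component of the persistent graph have the same limit.

(b) System (1) achieves consensus if and only if the persistent graph is connected.

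*Proof:* Subtract from $V$ and $U$ their tangent planes at $0$. Then $V$ is strictly convex with minimum $V(0)=0$, so it is radially unbounded. By (4), $\sum_iV(x_i)$ is nonincreasing. Hence the solution is global, all $x_i$ stay in some ball $B$ centered at $0$, and
$$
\int_0^\infty\sum_{i<j}a_{ij}D_V(x_i,x_j)\,dt\le\sum_iV(x_i(0)).
$$

Choose $M$ so large that $G=MV-U$ has positive definite Hessian on $B$, and let $\Gamma=D_V$. We claim that (5) holds for some function $\mu$. Otherwise there are $s>0$, numbers $\mu_l\to0^+$, and points $\alpha_l,\beta_l\in B$ with $|\alpha_l-\beta_l|\ge s$ such that
$$
D_G(\alpha_l,\beta_l)>-\mu_l+D_V(\alpha_l,\beta_l)/\mu_l.
$$
Since $D_G$ is bounded on $B^2$, any limit point $(\alpha,\beta)$ satisfies $D_V=0$ and $-D_U=D_G\ge0$. As $\alpha\ne\beta$, this contradicts (8).

Fix $\varepsilon>0$ and apply Lemma 3(i). After the last switch, the partition is a fixed $\pi$ with $\int^\infty a_\pi<\infty$. Every persistent edge therefore lies within a block of $\pi$. Interactions within a block cancel in its mean, so each center has speed at most $2a_\pi\max_B|h|$. Thus the centers converge.

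Every $x_i$ eventually stays within $\varepsilon$ of its center. Hence its limit points are within $2\varepsilon$ of one another, and $\limsup_{t\to\infty}|x_i-x_j|\le2\varepsilon$ on persistent edges. Since $\varepsilon$ is arbitrary, this proves (a) and the sufficiency in (b).

For necessity, let $\mathcal S$ be a component of the persistent graph that does not contain $0$. At a time $T$, put $x_i(T)=u\ne0$ for $i\in\mathcal S$ and $x_i(T)=0$ otherwise. Near $0$, $V$ is comparable to $|\cdot|^2$ and $h$ is Lipschitz. So there is a constant $C$, independent of $T$, such that for all small $u$ we have $|h(x_i(t))|\le C|u|$ for all $i$ and $t\ge T$. Therefore
$$
\Big|\sum_{i\in\mathcal S}x_i(t)-|\mathcal S|u\Big|\le2C|u|\int_T^\infty\sum_{i\in\mathcal S,\,j\notin\mathcal S}a_{ij}.
$$
Choose $T$, independently of $u$, so that the right side is at most $|u|/2$. Then $x(t)\not\to0$. For sufficiently small $u$, Gronwall's inequality shows that this solution extends backward to time $0$. Thus consensus fails. $\square$

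For polynomial couplings, the pair $(V,U)$ can be sought by SOS programming.

**Assumption 2.** The map $h$ is polynomial. There are polynomials $V,U$, polynomial vectors $q(\alpha,\beta)$ and $\lambda(\alpha,\beta)$, and integers $l_1,l_2\ge1$ such that
$$
\begin{aligned}
&v^\top\nabla^2V(\alpha)v-|v|^2\in\mathrm{SOS},\\
&D_V-|q|^{2l_1}\in\mathrm{SOS},\\
&D_U+\lambda^\top q-|\alpha-\beta|^{2l_2}\in\mathrm{SOS}.
\end{aligned} \tag{9}
$$

**Proposition 1.** Assumption 2 implies the conclusions of Theorem 1.

*Proof:* The first two conditions give $\nabla^2V\succeq I$ and $D_V\ge0$. If $D_V=0$, then $q=0$, and the third gives $D_U\ge|\alpha-\beta|^{2l_2}$. So Assumption 1 holds. $\square$

**Remark 2.** Once $h$, $q$, $l_1$, $l_2$ and the degrees are fixed, (9) is a single semidefinite program in $(V,U,\lambda)$. Its size is independent of $N$. We claim it only as a sufficient condition.

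### B. Consensus Verification for Monotone Polynomial Couplings

**Assumption 3.** The map $h$ is polynomial of degree at most $d$, where $d\ge1$, and there is $P\succ0$ such that
$$
(\alpha-\beta)^\top P\big(h(\alpha)-h(\beta)\big)\ge0\qquad\text{for all }\alpha,\beta.
$$

For comparison, Theorem 1 of [1] requires a radially unbounded, positive definite polynomial $V$, a polynomial vector $q$ vanishing exactly at $0$, and $\Psi\succ0$ such that, for all $\alpha,\beta,\gamma$,
$$
\begin{aligned}
&\langle\nabla V(\alpha-\gamma)-\nabla V(\beta-\gamma),\,h(\alpha)-h(\beta)\rangle\\
&\qquad\ge\big|\Psi^{1/2}\big(q(\alpha-\gamma)-q(\beta-\gamma)\big)\big|^2.
\end{aligned} \tag{10}
$$
Assumption 3 covers this hypothesis even when its right side is deleted.

**Proposition 2.** Let $h,V,q$ be polynomial, with $V$ radially unbounded, and let (10) hold with some $\Psi\succeq0$. Then Assumption 3 holds. If also $\Psi\succ0$ and $q$ vanishes exactly at $0$, then $P$ can be chosen so that, for some $c>0$,
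$$
(\alpha-\beta)^\top P\big(h(\alpha)-h(\beta)\big)\ge c|\alpha-\beta|^2 .
$$

*Proof:* In (10), put $\beta=\alpha-sv$ and $\gamma=\alpha-y$, divide by $s^2$, and let $s\to0$. This gives, for all $y,\alpha,v$,
$$
v^\top\nabla^2V(y)\,h'(\alpha)v\ge|\Psi^{1/2}q'(y)v|^2 .
$$
Take a ball centered at $0$ on whose boundary $V>V(0)$. For small $\theta>0$, the function $V-\theta|\cdot|^2$ has an interior minimum on this ball, at which $\nabla^2V\succeq2\theta I$. So $\nabla^2V\succ0$ on some small ball $B'$.

Let $P$ be the average of $\nabla^2V$ over $B'$, and let $\Sigma\succeq0$ be the average of $q'^\top\Psi q'$. Then $v^\top Ph'(\alpha)v\ge v^\top\Sigma v$. Integration along a segment gives
$$
(\alpha-\beta)^\top P\big(h(\alpha)-h(\beta)\big)\ge(\alpha-\beta)^\top\Sigma(\alpha-\beta).
$$
Under the additional hypotheses, $v^\top\Sigma v=0$ forces $q'(y)v=0$ on $B'$, hence everywhere. Then $q(v)=q(0)=0$, so $v=0$. Thus $\Sigma\succ0$. $\square$

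**Remark 3.** In particular, every coupling covered by Theorem 1 of [1] also satisfies (10) with a quadratic $V$. In Assumption 1, by contrast, a non-quadratic $V$ can be indispensable, as Section IV shows.

Under Assumption 3, put
$$
A=h'(z_\gamma),\qquad \varphi(v)=v^\top P\big(h(z_\gamma+v)-h(z_\gamma)\big)\ge0.
$$
Let $\mathcal C$ be the matrix obtained by stacking the coefficient matrices of the matrix polynomial $Ph'(z)+h'(z)^\top P$. Thus $\ker\mathcal C$ consists of the vectors annihilated by this matrix for every $z$.

**Definition 3.** For integers $p\ge2$, let
$$
Z_p=\{v\in\mathbb R^n:\ \varphi(tv)=O(|t|^{p+1})\text{ as }t\to0\}.
$$
The *dissipation index* $p^*$ is the least $p\ge2$ for which $Z_p$ contains no nonzero $A$-invariant subspace. If there is no such $p$, set $p^*=\infty$.

The sets $Z_p$ decrease with $p$, and $Z_p=Z_{d+1}$ for $p\ge d+1$. A finite index is therefore at most $d+1$.

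In the remaining proofs we take $P=I$, in addition to $z_\gamma=0$ and $h(0)=0$. This is achieved by the change of variables $x\mapsto P^{1/2}x$. It preserves the form of (1), observability and $p^*$, and it changes norms by bounded factors. Write $D(\alpha,\beta)=\langle\alpha-\beta,h(\alpha)-h(\beta)\rangle$.

Part (ii) of the next lemma is an analogue, for monotone maps, of Schulz's observation on the directions in which a convex function vanishes to a given order [17].

**Lemma 4.** Under Assumption 3 and this normalization, the following hold.

(i) There is $C_0\ge1$, depending only on $d$, such that for all $x,y\in\mathbb R^n$,
$$
\big|\langle h(x),y\rangle+\langle x,Ay\rangle\big|\le C_0\big(\varphi(x)+\varphi(y)\big). \tag{11}
$$

(ii) Each $Z_p$ is a linear subspace of $Z_2=\ker(A+A^\top)$.

(iii) $Z_{d+1}=\ker\mathcal C$. For $v$ in this subspace and all $x$, we have $\langle h(x),v\rangle=-\langle x,Av\rangle$ and $h'(x)v=Av$.

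(iv) If $D(\alpha,\beta)=0$, then $\alpha-\beta\in\ker\mathcal C$ and $h(\alpha)-h(\beta)=A(\alpha-\beta)$.

*Proof:* (i) The polynomial $\psi(t)=\langle h(tx),x\rangle$ is nondecreasing and has degree at most $d$. On $[0,1]$ it lies between $0$ and $\varphi(x)$. By equivalence of norms on polynomials of degree at most $d$, we have $\varphi(tx)=t\psi(t)\le C\varphi(x)$ for $|t|\le1$, with $C$ depending only on $d$. Hence, on $[-1,1]^2$,
$$
\begin{aligned}
f(s,t)&:=t\langle h(sx),y\rangle+s\langle h(ty),x\rangle\\
&=\varphi(sx)+\varphi(ty)-D(sx,ty)\le C\big(\varphi(x)+\varphi(y)\big).
\end{aligned}
$$

The polynomial $f$ belongs to the space $\mathcal P$ spanned by $s^kt$ and $st^k$, $1\le k\le d$. Every $g\in\mathcal P$ vanishes on both axes. If $g\le0$ on the square, it follows that $\partial_tg(s,0)=0$ and $\partial_sg(0,t)=0$ for $|s|,|t|\le1$. These identities force all coefficients of $g$ to vanish.

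Thus $g\mapsto\max_{[-1,1]^2}g$ is positive on $\mathcal P\setminus\{0\}$. It is continuous and positively homogeneous, so it dominates a positive multiple of any norm on $\mathcal P$. In particular, $|\partial_tf(1,0)|\le C'\max_{[-1,1]^2}f$, with $C'$ depending only on $d$. This gives (11).

(ii) Let $w=x+y$ and $M=4C_0$. Apply (11) to the pairs $(w,Mx)$ and $(w,My)$ and add:
$$
M\big(\varphi(w)+\langle w,Aw\rangle\big)\le C_0\big(2\varphi(w)+\varphi(Mx)+\varphi(My)\big).
$$
Monotonicity gives $h'+h'^\top\succeq0$ everywhere, so $\langle w,Aw\rangle\ge0$. Therefore $2\varphi(x+y)\le\varphi(Mx)+\varphi(My)$, and $Z_p$ is closed under addition. It is clearly closed under scalar multiplication. Finally, $Z_2=\{v:\langle v,Av\rangle=0\}=\ker(A+A^\top)$.

(iii) If $v\in Z_{d+1}$, then $\varphi(tv)\equiv0$. Take $y=tv$ in (11) and let $t\to\infty$ to get $\langle h(x),v\rangle=-\langle x,Av\rangle$. Differentiation gives $h'(x)^\top v=-Av$, so $\langle v,h'(x)v\rangle=0$ by (ii). Semidefiniteness now yields $(h'(x)+h'(x)^\top)v=0$. Thus $v\in\ker\mathcal C$ and $h'(x)v=Av$.

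Conversely, if $v\in\ker\mathcal C$, then $\langle h(tv),v\rangle$ has zero derivative in $t$. Hence $\varphi(tv)\equiv0$.

(iv) Put $v=\alpha-\beta$. The nondecreasing polynomial $t\mapsto\langle h(\beta+tv)-h(\beta),v\rangle$ vanishes at $0$ and $1$, so it is identically zero. Apply (iii) to the monotone map $h(\beta+\cdot)-h(\beta)$, which has the same subspace $\ker\mathcal C$. This gives $v\in\ker\mathcal C$. Now integrate $h'(x)v=Av$ along the segment from $\beta$ to $\alpha$. $\square$

**Theorem 2.** Let Assumption 3 hold, and fix any $N$, $z_\gamma$ and topology. System (1) achieves consensus if and only if the persistent graph is connected and
$$
\operatorname{rank}\begin{bmatrix}\mathcal C\\ \mathcal CA\\ \vdots\\ \mathcal CA^{n-1}\end{bmatrix}=n. \tag{12}
$$
Condition (12) is independent of $z_\gamma$ and is equivalent to $p^*<\infty$.

*Proof:* Condition (12) says that $\ker\mathcal C$ contains no nonzero $A$-invariant subspace. By Lemma 4(iii), this is equivalent to $p^*<\infty$. The same lemma shows that the restriction of $h'(z)$ to $\ker\mathcal C$ does not depend on $z$. Hence (12) does not depend on $z_\gamma$.

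Suppose (12) holds. Take $Q$ from Lemma 2 with $Z=\ker\mathcal C$, and let $V(x)=|x|^2/2$ and $U(x)=x^\top Qx/2$. Then $D_V=D\ge0$. If $D(\alpha,\beta)=0$, Lemma 4(iv) gives $D_U(\alpha,\beta)=|\alpha-\beta|^2$. Thus Assumption 1 holds, and Theorem 1(b) applies.

Suppose (12) fails. Let $E\subseteq\ker\mathcal C$ be a nonzero $A$-invariant subspace, let $\Pi$ be the orthogonal projection onto $E$, and put $W(x)=|\Pi x|^2/2$. For $v=\Pi(\alpha-\beta)$, Lemma 4 and $Av\in E$ give
$$
D_W(\alpha,\beta)=\langle v,h(\alpha)-h(\beta)\rangle=-\langle\alpha-\beta,Av\rangle=-\langle v,Av\rangle=0.
$$
By (4), $\sum_i|\Pi x_i|^2$ is conserved. So consensus fails for every topology. $\square$

### C. Exact Convergence Rates

Fix $N$, $z_\gamma$ and $R,\delta>0$. The worst-case error after $k$ rounds is
$$
e(k)=\sup\{|x(t)|:\ |x(0)|\le R,\ \kappa_\delta(t)\ge k\},
$$
where the supremum is over all topologies, initial states and times.

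**Theorem 3.** Let Assumption 3 and (12) hold. There are $c,C>0$, depending only on $h,z_\gamma,N,R,\delta$, such that for all $k\ge1$,
$$
\begin{aligned}
c\exp(-Ck)&\le e(k)\le C\exp(-ck)&&\text{if }p^*=2,\\
c\,k^{-1/(p^*-2)}&\le e(k)\le C\,k^{-1/(p^*-2)}&&\text{if }p^*>2.
\end{aligned}
$$

*Proof:* Write $p=p^*$.

**Step 1: condition (5) holds uniformly over scales.** By Lemmas 4(ii) and 2, there is a symmetric $Q$ with $\langle Qv,Av\rangle=|v|^2$ on $Z_p$. Let $B$ be the unit ball and $G(w)=(M|w|^2-w^\top Qw)/2$, where $M>\|Q\|$. For $0<r\le R$, define
$$
h_r(w)=h(rw)/r,\qquad \Gamma_r(\alpha,\beta)=r^{-p}D(r\alpha,r\beta).
$$
The maps $h_r$ are uniformly bounded on $B$. Let $D_G^r$ denote (2) for the coupling $h_r$.

We claim that one function $\mu$ makes (5) hold for all pairs $(h_r,\Gamma_r)$. Otherwise, after passing to subsequences, there are $\mu_l\to0^+$, $r_l\to r\in[0,R]$, $\alpha_l\to\alpha$ and $\beta_l\to\beta$, with $v=\alpha-\beta\ne0$, such that
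$$
D_G^{r_l}(\alpha_l,\beta_l)>-\mu_l+\Gamma_{r_l}(\alpha_l,\beta_l)/\mu_l.
$$
The left side is bounded, so
$$
\Gamma_{r_l}(\alpha_l,\beta_l)\to0,\qquad\liminf_{l}D_G^{r_l}(\alpha_l,\beta_l)\ge0. \tag{13}
$$
We show that
$$
v\in Z_p,\qquad h_{r_l}(\alpha_l)-h_{r_l}(\beta_l)\to Av. \tag{14}
$$

If $r>0$, then $D(r\alpha,r\beta)=0$, and (14) follows from Lemma 4(iii) and (iv).

If $r=0$, the limit in (14) holds because $h_{r_l}(w)\to Aw$ uniformly on $B$. To see that $v\in Z_p$, put $v_l=\alpha_l-\beta_l$ and consider
$$
\psi_l(t)=r_l^{1-p}\big\langle h(r_l\beta_l+tr_lv_l)-h(r_l\beta_l),\,v_l\big\rangle.
$$
This is a nondecreasing polynomial of degree at most $d$, with $\psi_l(0)=0$ and $\psi_l(1)=\Gamma_{r_l}(\alpha_l,\beta_l)\to0$. Hence all its coefficients tend to zero. The coefficient of $t^j$ is
$$
\frac{r_l^{\,j+1-p}}{j!}\big\langle h^{(j)}(r_l\beta_l)[v_l,\dots,v_l],\,v_l\big\rangle.
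$$
For $1\le j\le p-1$, the power of $r_l$ is eventually at least $1$. Therefore $\langle h^{(j)}(0)[v,\dots,v],v\rangle=0$ for these $j$, which says that $v\in Z_p$.

By (14) and $Z_p\subseteq Z_2$,
$$
D_G^{r_l}(\alpha_l,\beta_l)\to M\langle v,Av\rangle-\langle Qv,Av\rangle=-|v|^2<0.
$$
This contradicts (13) and proves the claim.

**Step 2: upper bounds.** By (4), $|x(t)|$ is nonincreasing. Suppose $|x(t_0)|\le r\le R$. Then $w=x/r$ solves (1) with coupling $h_r$ and the same weights, and all $w_i$ stay in $B$ after $t_0$. Moreover, (4) gives
$$
\int_{t_0}^\infty\sum_{i<j}a_{ij}\Gamma_r(w_i,w_j)\,dt\le\tfrac12r^{2-p}.
$$
Apply Lemma 3(ii) with $\varepsilon=1/(2\sqrt N)$. There is a constant $K_1$, independent of $r$, $t_0$ and the topology, such that $|x|\le r/2$ after at most $K_1(1+r^{2-p})$ further rounds.

Use this successively for $r=R,R/2,R/4,\dots$. Reaching $|x|\le2^{-m}R$ takes $O(m)$ rounds if $p=2$, and $O(2^{m(p-2)})$ rounds if $p>2$. Both upper bounds follow.

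**Step 3: lower bounds.** Take $a_{i0}\equiv1$ for every follower, with no edges between followers. Then $\kappa_\delta(k\delta)\ge k$. Start all followers except the first at $0$. The first follower, denoted by $u$, satisfies $\dot u=-h(u)$.

On the ball of radius $R$, we have $|h(u)|\le\Lambda|u|$ for some $\Lambda$. Hence $|u(t)|\ge\exp(-\Lambda t)|u(0)|$, which settles the case $p=2$.

If $p>2$, minimality of $p$ gives a nonzero $A$-invariant subspace $E\subseteq Z_{p-1}$. The restriction of $\varphi$ to $E$ has no terms of degree below $p$. So there is $C_1>0$ with $\varphi(y)\le C_1|y|^p$ for $y\in E$, $|y|\le1$.

Choose $u(0)\in E$ with $|u(0)|=r\le\min\{R,1/(2C_0)\}$, and compare $u$ with
$$
y(t)=2C_0\exp(-At)\,u(0).
$$
This curve stays in $E\subseteq Z_2$, so $|y(t)|\equiv2C_0r$. By (11),
$$
\frac d{dt}\langle u,y\rangle=-\langle h(u),y\rangle-\langle u,Ay\rangle\ge-C_0\big(\varphi(u)+\varphi(y)\big).
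$$
Since $\int_0^\infty\varphi(u)\,dt\le r^2/2$, we obtain
$$
\langle u(t),y(t)\rangle\ge\tfrac32C_0r^2-C_0C_1(2C_0r)^p\,t.
$$
Put $c_1=1/(2C_1(2C_0)^p)$. For $t\le c_1r^{2-p}$, the right side is at least $C_0r^2$, so $|u(t)|\ge r/2$.

For large $k$, take $t=k\delta$ and $r=(c_1/(k\delta))^{1/(p-2)}$. This gives the lower bound. The remaining values of $k$ follow by decreasing $c$, because $e(k)$ is nonincreasing. $\square$

**Remark 4.** Under the hypothesis of [1], Proposition 2 gives $Z_2=\{0\}$, so $p^*=2$. Theorems 2 and 3 thus recover Theorem 1 of [1] and add an exponential rate in the number of jointly connected windows.

For $d\ge2$, every coupling satisfying Assumption 3 and (12) has $e(k)=O(k^{-1/(d-1)})$. For odd $d\ge3$, this order is attained by $h(z)=z^d$ with $z_\gamma=0$. If every interval of some fixed length is a $\delta$-round, the upper bounds also hold with $t$ in place of $k$, after changing the constants.

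## IV. Examples

Let $z=(\xi,\zeta)\in\mathbb R^2$ and
$$
h(\xi,\zeta)=\big(-\zeta,\ \xi+\theta\xi^3+\zeta^3\big)^\top,\qquad\theta\in\{0,1\}.
$$

*No strictly dissipating function exists.* Suppose $W\in C^2$ and $D_W\ge0$. Then $v^\top\nabla^2W(z)h'(z)v\ge0$ for all $z,v$. On the axis $\zeta=0$,
$$
h'=\begin{bmatrix}0&-1\\ g&0\end{bmatrix},\qquad g=1+3\theta\xi^2>0.
$$
The two coordinate vectors give $gW_{\xi\zeta}\ge0$ and $-W_{\xi\zeta}\ge0$. Hence $W_{\xi\zeta}(\xi,0)=0$, and $W_\zeta$ is constant on the axis. Therefore
$$
D_W\big((\xi,0),(\xi',0)\big)=0\qquad\text{for all }\xi,\xi'.
$$
So no $C^2$ function dissipates strictly on all pairs of distinct states. By Proposition 2, the hypothesis of [1] fails for Lyapunov polynomials of every degree.

*The case $\theta=0$.* Assumption 3 holds with $P=I$, since $h'+h'^\top=\operatorname{diag}(0,6\zeta^2)$. The subspace $\ker\mathcal C$ is the $\xi$-axis, which $A$ maps onto the $\zeta$-axis. Thus (12) holds, and consensus is equivalent to persistent connectivity.

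If the leader has $\zeta_\gamma\ne0$, then $Z_2$ is the $\xi$-axis. So $p^*=2$, and convergence is exponential in the number of rounds. If $\zeta_\gamma=0$, then $\varphi(v)=v_2^4$. In this case $Z_2=Z_3=\mathbb R^2$ and $Z_4$ is the $\xi$-axis. So $p^*=4$, and $e(k)$ has exact order $k^{-1/2}$.

*The case $\theta=1$.* On the axis, the quadratic form above reduces to $(gW_{\zeta\zeta}-W_{\xi\xi})v_1v_2$. Its nonnegativity forces $W_{\xi\xi}=(1+3\xi^2)W_{\zeta\zeta}$. Hence no positive definite quadratic $W$ satisfies even $D_W\ge0$.

Nevertheless, Assumption 2 holds with a quartic $V$. For $\alpha=(\xi,\zeta)$ and $\beta=(\xi',\zeta')$, write
$$
u=\xi-\xi',\quad w=\zeta-\zeta',\quad s_\xi=\xi^2+\xi\xi'+\xi'^2,\quad s_\zeta=\zeta^2+\zeta\zeta'+\zeta'^2.
$$
Choose
$$
V=\xi^4+2\xi^2+2\zeta^2,\qquad U=2\xi\zeta,\qquad q=w,\qquad\lambda=(3+s_\zeta^2)w.
$$
Then $\nabla^2V=\operatorname{diag}(4+12\xi^2,4)$, and expansion gives
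$$
\begin{aligned}
D_V-q^4&=3w^2(\zeta+\zeta')^2,\\
D_U+\lambda q-|\alpha-\beta|^2&=2s_\xi u^2+(u+s_\zeta w)^2.
\end{aligned}
$$
Since $s_\xi$ is SOS, (9) holds with $l_1=2$ and $l_2=1$. By Proposition 1, for every $N$ and every constant leader, consensus holds exactly when the persistent graph is connected.

## V. Conclusion

For first-order agents with a constant leader and undirected time-varying weights, a pair of functions satisfying Assumption 1 makes persistent connectivity necessary and sufficient for consensus. For monotone polynomial couplings, a rank condition decides whether consensus is possible, and the dissipation index gives the worst-case order of convergence.

Our constants are obtained by compactness, and we have not determined their dependence on $N$. Exact criteria and rates for couplings whose weak Lyapunov functions are all non-quadratic also remain to be found.
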